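# Can a Human Operator Plant a False Discovery? Sharp Thresholds for Interactive Greedy Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interactive greedy algorithm (IGA) for group sparsity, a human operator may add any group whose gain is at least $\lambda$ times the best gain, and a backward step corrects mistakes. The rate of the estimation error is known not to depend on these choices. We ask whether the operator can nevertheless force a prescribed irrelevant group into the final model. We consider Gaussian designs with $n$ observations and $k$ relevant groups out of $m$, and an operator who sees the algorithm's running statistics but not the raw data. Up to constant factors, manipulation becomes possible exactly at $k=\sqrt n$ when $\lambda<1/2$, and at $k=n^{3/4}/(\log n)^{1/4}$ when $1/2<\lambda<1$. If the backward step is deleted, it is impossible throughout the range $k\log m=o(n)$. The backward step is therefore what creates the opportunity. The proofs combine a martingale bound for arbitrary adaptive model building with a new bound on the number of backward steps.

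**Key Words:** adaptive data analysis, backward elimination, false discovery, group sparsity, stepwise selection

## 1. Introduction

Consider the linear model $y=Xw^*+\varepsilon$ with $n$ observations and $m$ known groups of features. Let $\bar G$ be the set of relevant groups, those on which $w^*$ is nonzero, and suppose $|\bar G|\le k$. Stepwise methods estimate $\bar G$ by adding and deleting one group at a time, often under the supervision of an analyst.

Qian et al. (2019) made this supervision part of the algorithm. At each forward step their IGA offers the operator every group whose gain is at least a fraction $\lambda$ of the largest gain. A backward step then deletes groups whose contribution is below half of a recorded forward gain. They showed that, for fixed $\lambda$, every operator attains the same rate of estimation error.

A small estimation error is compatible with one false discovery, and an operator may care about only one. Suppose that he or she wants a particular irrelevant group to be reported. That group cannot be chosen until it becomes a candidate. We study whether it can be made a candidate, and then kept, by choosing the *relevant* groups in a suitable order.

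## 2. Related Work and Contribution

Section 2.1 reviews what is known about false inclusions by greedy methods. Section 2.2 describes our results.

### 2.1. Related Work

IGA combines the forward-backward method of Zhang (2011) and Liu et al. (2014) with the weak selection rule of Temlyakov (2000). Qian et al. (2019) bound the number of false groups by a multiple of $\bar\Delta/\lambda$, where $\bar\Delta$ counts the relevant groups with weak signals. This bound does not exclude false inclusions once weak groups are present.

For forward selection there are two classical regimes.

- The exact recovery condition of Tropp (2004) covers all signals and all orders of selection at once. On Gaussian designs it needs $n\gtrsim k^2$; see also Rauhut (2008).
- Tropp and Gilbert (2007) showed that $n\gtrsim k\log m$ suffices for a fixed signal, and Fletcher and Rangan (2012) sharpened the constant through a Brownian representation of the null scores. Both arguments use a selection path that is independent of the irrelevant columns. This independence fails when an operator watches their scores.

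Recently, Chen et al. (2026) proved a separation between about $k\log m$ and about $k^2$ samples for $\ell_\infty$ recovery, according to whether the signal and noise may depend on the design. In our problem the signal and noise are independent of the design, and only the operator adapts.

Post-selection inference (Berk et al., 2013) and adaptive data analysis (Dwork et al., 2015) protect against adaptive analysts by widening intervals or perturbing answers. Here the operator receives exact answers. Our strategies use the familiar idea of accumulating many small chance correlations, found in Freedman (1983) and in the boosting attack of Blum and Hardt (2015).

### 2.2. Our Contribution

Three questions arise. (1) Can an operator plant a prescribed false group without seeing the raw data? (2) How does the answer depend on $\lambda$? (3) Does the backward step protect against this? Table 1 gives the answers. Throughout,
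$$k_n=n^{3/4}(\log n)^{-1/4}.$$

**Table 1.** Order of $k$ at which a false discovery can be planted. "Never" refers to the whole range $k\log m=o(n)$.

| Operator sees | $\lambda<1/2$ | $1/2<\lambda<1$ | No backward step |
|---|---|---|---|
| Statistics of candidate and selected groups | never | never | never |
| **Statistics of all groups** | $\sqrt n$ | $k_n$ | **never** |
| Raw data | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |

- The middle row is the main contribution; the other two rows adapt classical arguments. For $\lambda>1/2$, a sample size of order $k^{4/3}(\log k)^{1/3}$ is necessary and sufficient to prevent manipulation. To our knowledge this regime, strictly between the two classical ones, is new.
- We bound the scores of irrelevant groups under *any* adaptive sequence of additions and deletions based on the running statistics. The cost of adaptivity is governed by the number of groups that have entered the model and are currently out of it.
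- We show that for $\lambda>1/2$, up to the threshold $k_n$, no operator can provoke more than $O(k^2/n)$ backward steps before a false inclusion.

Section 3 explains the mechanism and defines the operators. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplement.

## 3. Steering the Algorithm

### 3.1. A Heuristic Example

Take groups of size one with unit columns $a_i$, many weak coefficients equal to 1, and an irrelevant target $a_0$. The target's score is roughly the sum of $\langle a_0,a_i\rangle$ over the relevant features left out of the model. Each term has size $n^{-1/2}$. If about $\sqrt n$ features with positive terms are left out, the target looks like a true feature.

The operator, however, learns the sign of $\langle a_0,a_i\rangle$ only by adding feature $i$. Without deletions it is then too late to leave $i$ out.

Now let $\lambda=0.4$, and suppose that further features $1',2',\dots$ have coefficient 1.5. A weak feature is a candidate because $1\ge0.4\cdot1.5^2$. It is deleted as soon as a stronger one enters, because $1<1.5^2/2$. The path
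$$\{1,\ 1',\ -1,\ 2,\ 2',\ -2,\ \dots\}$$
therefore reveals each sign and then undoes the selection. Such a pair of signal sizes exists exactly when $\lambda<1/2$.

For $\lambda>1/2$ the operator must first push fitted coefficients down to the deletion threshold. Doing this to $d$ features at once takes about $\sqrt{nd}$ well-chosen additions. Features with unusually large correlation, of order $\sqrt{\log n/n}$, allow $d\approx\sqrt{n/\log n}$. The total cost is then $k_n$.

### 3.2. IGA for Least Squares

Put $A=X/\sqrt n$ and $b=y/\sqrt n=Aw^*+\xi$, so that the criterion is $Q(w)=\frac12\|b-Aw\|^2$. Each group has $q$ columns, and $A_g^TA_g=I_q$. For a set $S$ of groups, let $\hat w(S)$ be the least squares fit on $S$ and $r(S)$ its residual. Define
$$\theta(S)=\hat w(S)+A^Tr(S),\qquad v_g(S)=\|\theta_g(S)\|.$$
Thus $\theta_g$ is the fitted coefficient if $g\in S$ and the score $A_g^Tr(S)$ otherwise. We call $v_g$ the *value* of $g$. In both cases, $v_g^2/2$ is the change in $Q$ that IGA attributes to adding or deleting $g$. With stopping parameter $\delta=\tau^2/2$, the algorithm takes the following form.

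> **Algorithm 1 (IGA).** Start with $S=\emptyset$ and an empty stack, and repeat:
>
> 1. If $\max_{g\notin S}v_g(S)<\tau$, stop and return $\hat w(S)$.
> 2. *Forward step.* The operator picks a candidate, that is, a group $h\notin S$ with $v_h(S)\ge\sqrt\lambda\max_{g\notin S}v_g(S)$. Push the step size $z=\|r(S)-r(S\cup\{h\})\|$ on the stack and add $h$ to $S$.
> 3. *Backward steps.* While $\min_{g\in S}v_g(S)<z/\sqrt2$, where $z$ is the top of the stack, delete a minimizing group and pop the stack.

*Forward-only IGA* omits Line 3. In this normalization, the gradient-based variant of Qian et al. with discount $\lambda$ is IGA with discount $\lambda^2$. Its critical discount is therefore $1/\sqrt2$.

### 3.3. Three Kinds of Operator

Every operator may know $w^*$, use independent randomness, and remember the whole run.

- A **list operator** sees the models, the candidate sets, and $\theta_g$ for selected and candidate groups. Following a priority list fixed in advance is an example.
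- A **screen operator** sees $b^Tb$, $A^Tb$, and $A^TA_h$ for every group $h$ that has entered the model so far. These determine every quantity in Algorithm 1.
- A **data operator** sees $A$ and $b$.

For $q=1$, a screen operator is simply one who watches $Q$, the coefficients and the scores. Indeed, these give $A^Tb$ and $A^TA\hat w(S)$, from which $A^TA_h$ can be solved when $h$ first enters.

## 4. Theoretical Results

### 4.1. A General Setting

**Assumption 1.** The numbers $q$ and $\lambda\in(0,1)$ are fixed, $n\to\infty$, $n\le m\le\exp(n^{1/5})$, and $k\log m=o(n)$. The blocks $A_g$ are independent and uniform among $n\times q$ matrices with orthonormal columns. The noise $\xi\sim N(0,I_n/n)$ is independent of $A$. The vector $w^*$ is deterministic, with $|\bar G|\le k$ and $\|w^*\|\le n$. Finally,
$$\tau=K\sqrt{\log m/n}$$
for a fixed, sufficiently large $K\ge K_0(q,\lambda)$.

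This is a Gaussian design orthonormalized within groups, with a stopping threshold of the order used by Qian et al. There is no lower bound on the nonzero coefficients.

Assumption 1 is in force throughout. Constants $c,C$ depend only on $q$ and $\lambda$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $w^*$ and the operator. For $S\subset\bar G$, put
$$\mu(S)=\max_{g\in\bar G\setminus S}v_g(S),\qquad \mu(\bar G)=0.$$

The first result is not specific to IGA.

**Theorem 4.1.** *Let a screen operator add and delete groups one at a time by any rule, starting from the empty model. W.h.p. the following holds at every time before an irrelevant group has entered. If $S$ is the current model and $D$ is the set of groups that have entered but are not in $S$, then*
$$\max_{g\notin\bar G}v_g(S)\le C\sqrt{\frac{\log m}{n}}+C\mu(S)\left(\sqrt{\frac{k\log m}{n}}+|D|\sqrt{\frac{\log n}{n}}\right).$$

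For $D=\emptyset$ this has the same order as the bound for a model fixed in advance. To make an irrelevant group competitive, the operator needs $|D|$ of order $\sqrt{n/\log n}$. The next theorem shows that deletions are hard to obtain when $\lambda>1/2$.

**Theorem 4.2.** *Let $\lambda>1/2$ and $\sqrt n\le k\le ck_n$, with $c$ sufficiently small. W.h.p., simultaneously for all operators, IGA makes at most $Ck^2/n$ backward steps before an irrelevant group enters.*

### 4.2. When No False Discovery Can Be Planted

Let $\bar w=\hat w(\bar G)$ be the oracle estimator, and let $\bar\Delta=|\{g\in\bar G:\|\bar w_g\|<3\tau\}|$.

**Theorem 4.3.** *There is $c>0$ such that, w.h.p., no irrelevant group ever enters the model in each of the following cases:*

- *(a) a screen operator runs IGA with $\lambda>1/2$, and $k\le ck_n$;*
- *(b) a screen operator runs forward-only IGA;*
- *(c) a list operator runs either algorithm;*
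- *(d) any operator runs either algorithm, and $k\le c\sqrt n$.*

*In each case the output also satisfies $\|\hat w-\bar w\|^2\le8\tau^2\bar\Delta$.*

The last bound has the form of the estimation guarantee of Qian et al. On these designs, dropping the backward step therefore protects against screen operators and keeps that guarantee. Hiding the scores of non-candidates has the same effect.

### 4.3. When Any False Discovery Can Be Planted

**Theorem 4.4.** *In each case below there is a signal $w^*$ with at most $k$ relevant groups that has the following property. For every prescribed $g_0\notin\bar G$, some operator of the stated kind ensures w.h.p. that the final model contains $g_0$, with $\|\hat w_{g_0}\|\ge0.9\tau$.*

- *(a) A screen operator runs IGA with any $\lambda<1$, and $k\ge2k_n$.*
- *(b) A screen operator runs IGA with $\lambda<1/2$, and $k\ge6\sqrt n$.*
- *(c) A data operator runs either algorithm with any $\lambda<1$, and $k\ge3\sqrt n$.*

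*Every group that these operators select, other than $g_0$, is relevant.*

Theorems 4.3 and 4.4 together give Table 1. The planted coefficient is as large as many of the true ones, and it is a large multiple of $\sqrt{\log m}$ standard errors. A Bonferroni correction would not remove it. In case (b) with $q=1$, the operator needs to watch only the target's own score.

## 5. Conclusion

Backward elimination corrects mistakes, but it also lets an operator learn from a selection and then reverse it. Reversal is cheap when $\lambda$ is below the backward factor $1/2$ and expensive when $\lambda$ is above it. This produces the thresholds $\sqrt n$ and $n^{3/4}/(\log n)^{1/4}$.

The results are asymptotic and worst-case over signals, and they concern isotropic designs with fixed group size. At $\lambda=1/2$ we show only that the threshold lies between the two orders. Theorem 4.3 excludes false inclusions but does not prevent bias in selected coefficients; the proof of Theorem 4.4(a) creates such bias by forward steps alone. Correlated designs and stopping by cross-validation remain to be studied.

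## References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41.

Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Fletcher, A. K. and Rangan, S. (2012). Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process.* 60. arXiv:1105.5853.

Freedman, D. A. (1983). A note on screening regression equations. *Amer. Statist.* 37.

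Liu, J., Fujimaki, R. and Ye, J. (2014). Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint. *ICML*. arXiv:1401.0086.

Qian, W., Li, W., Sogawa, Y., Fujimaki, R., Yang, X. and Liu, J. (2019). An interactive greedy approach to group sparsity in high dimensions. *Technometrics* 61. arXiv:1707.02963.

Rauhut, H. (2008). On the impossibility of uniform sparse reconstruction using greedy methods. *Sampl. Theory Signal Image Process.* 7.

Temlyakov, V. N. (2000). Weak greedy algorithms. *Adv. Comput. Math.* 12.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* 50.

Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory* 53.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

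Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57.

# Supplement

Sections A–C prove the theorems, using lemmas collected in Section D. We take $n$ large. Deterministic estimates are made on the events (E1)–(E3) of Lemma D.1, which also defines $\epsilon=o(1)$ and $\epsilon_L$. We write $\Pi_S^\perp$ for the projection orthogonal to the columns of $A_S$.

## A. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** We condition successively on revealed projections, as in Bolthausen (2014).

Fix $g\notin\bar G$ and a column $a$ of $A_g$. Condition on all other blocks, on $\xi$, and on the operator's randomness. This fixes $b$. Let $h_1,h_2,\dots$ be the relevant groups in order of first entry. Stop this sequence when an irrelevant group enters or nothing new enters. Put
$$V_t=\operatorname{span}(b,A_{h_1},\dots,A_{h_t}),$$
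and let $\mathcal F_t$ be generated by $h_1,\dots,h_t$ and the projection of $A_g$ on $V_t$.

Until the next new entry, the operator's information is $\mathcal F_t$-measurable. Hence $h_{t+1}$, or the decision to stop, is $\mathcal F_t$-measurable too.

Given $\mathcal F_t$, the law of $A_g$ is invariant under the orthogonal maps fixing $V_t$ pointwise. This follows by induction, since the maps fixing $V_{t+1}$ form a subgroup and preserve the additional conditioning. So the component of $a$ orthogonal to $V_t$ is conditionally uniform on a sphere in $V_t^\perp$ of radius at most one.

For a fixed $\alpha=(\alpha_0,\alpha_1,\dots,\alpha_k)\in\mathbb R\times(\mathbb R^q)^k$, let $f_t(\alpha)$ be the unique $f\in V_t$ with
$$b^Tf=\alpha_0,\qquad A_{h_i}^Tf=\alpha_i\quad(1\le i\le t).$$
The increment $f_{t+1}(\alpha)-f_t(\alpha)$ is $\mathcal F_t$-measurable and orthogonal to $V_t$. By Lemma D.1(i), the process $\exp\{\langle a,f_t(\alpha)\rangle-\|f_t(\alpha)\|^2/n\}$ is a supermartingale with initial mean at most one. Therefore, with probability at least $1-e^{-x}$,
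$$\langle a,f_t(\alpha)\rangle\le x+\|f_t(\alpha)\|^2/n\quad\text{for all }t.\tag{A.1}$$

For $0\le d\le k$, consider the $\alpha$ with entries in $n^{-4}\mathbb Z\cap[-n^3,n^3]$ and with at most $d$ nonzero blocks besides $\alpha_0$. There are at most $n^{C(d+1)}$ of them. Put $x_d=C_0(d\log n+\log m)$ with $C_0$ large. By a union bound, w.h.p. (A.1) holds with $x=x_d$ for all $d$, all these $\alpha$, and all irrelevant columns $a$.

To pass from the grid to all $\alpha$, note that the least singular value of $[b,A_{\bar G}]$ is at least $1/(Cn)$. Indeed, let $f=sb+A_{\bar G}w$. Then $|s|\le2\|f\|$ by (E3), and $\|w\|\le2(\|f\|+|s|\|b\|)$ by (E1), where $\|b\|\le2n+2$. Hence $\|f_t(\alpha)\|\le Cn\|\alpha\|$.

Now let $f\in V_t$ be orthogonal to all but $d$ of $A_{h_1},\dots,A_{h_t}$, and scale it so that $\|f\|^2=nx_d$. Then $f=f_t(\alpha)$ for an $\alpha$ with at most $d$ nonzero blocks besides $\alpha_0$ and with entries bounded by $n^3$. Rounding $\alpha$ to the grid moves $f$ by at most 1. So (A.1) gives $\langle a,f\rangle\le4x_d$. By homogeneity and symmetry, every such $f$, of any length, satisfies
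$$\|A_g^Tf\|\le C\sqrt{(d\log n+\log m)/n}\;\|f\|.$$

Let $U=S\cup D$. Apply the last display to $r(U)$ with $d=0$, and to $r(S)-r(U)$ with $d=|D|$. By Lemma D.2,
$$\|r(U)\|\le\|r(S)\|\le2+2\sqrt k\,\mu(S),\qquad\|r(S)-r(U)\|\le2\sqrt{|D|}\,\mu(S).$$
Adding the two bounds proves the theorem. ∎

**Proof of Theorem 4.2.** Count time in single additions and deletions. Let $S_t$ be the model at time $t$, and write $\theta_g(t)$, $v_g(t)$, $\mu(t)$ accordingly. For $t\ge1$ put $\nu(t)=\min_{g\in S_t}v_g(t)$; the model is nonempty by Lemma D.3. Almost surely all values are positive.

Fix $\gamma\in(2^{-1/2},\sqrt\lambda)$ and put $\rho=\frac12\log(\gamma\sqrt2)>0$. Choose $\eta>0$ with
$$\lambda^{-1/2}+8\eta<1/\gamma,\qquad8\eta<e^{-\rho/2}(1-e^{-\rho/2}).\tag{A.2}$$
A *jump* of $g\in\bar G$ is an interval $[s,t]$ such that
$$\|\theta_g(t)-\theta_g(s)\|>\eta\max_{s\le u\le t}\mu(u).$$
A family of jumps is *non-overlapping* if jumps of the same group have disjoint interiors. By Lemma D.4, in a run of at most $4k$ steps inside $\bar G$, such a family has at most $J=C_1k^2/n$ members.

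Put $R=\lfloor3J\rfloor+1$, and suppose that $R$ deletions occur before an irrelevant group enters. Truncate the run after the $R$-th deletion. It then has at most $k+2R\le4k$ steps. We will derive the contradiction $R\le3J$.

By Lemma D.2(c), for $g\in\bar G$ and $|t-s|\le2R+2$,
$$|v_g(t)-v_g(s)|\le\omega\max\{\mu(s),\mu(t)\}.\tag{A.3}$$
Here $\omega\le CR\sqrt{\log n/n}+C\sqrt R\,k/n\le Cc^2+o(1)$. We choose $c$ so that $\omega$ is as small as needed below.

*Step 1: $\mu(t)\le8\nu(t)$ for all $t\ge1$.*

By (A.3), an addition at most doubles $\mu$. Since $\nu(1)\ge\mu(0)/\sqrt2$, we have $\mu(1)\le4\nu(1)$. Suppose $t$ is the first time at which the claim fails. Let $s<t$ be the last earlier time with $\mu(s)\le4\nu(s)$.

An addition made from a time $u\in(s,t)$ has $z/\sqrt2\ge\mu(u)/2$. On the other hand, $\nu(u+1)\le(\frac14+2\omega)\mu(u)$. So this addition is followed by a deletion. It follows that $t-s\le2R+2$.

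Let $g$ attain $\nu(t)$ and $h$ attain $\mu(t)$. There is $u\in[s,t)$ with
$$v_h(u)\le4v_g(u),\qquad\mu(u)\le8v_g(u).$$
If neither group moves in or out during $[s,t]$, take $u=s$. Otherwise let $u\to u+1$ be the last step that moves one of them. If it adds $g$, then $v_h(u)\le\mu(u)\le\sqrt2v_g(u)$. If it deletes $h$, then $v_h(u)=\nu(u)\le v_g(u)$, and $\mu(u)\le8\nu(u)$ by the minimality of $t$.

Put $M=\max\{\mu(u),\mu(t)\}$. By (A.3), $\mu(u)\le8\nu(t)+8\omega M\le\mu(t)+8\omega M$, so $M\le2\mu(t)$. Using (A.3) again,
$$\mu(t)\le4\nu(t)+5\omega M\le4\nu(t)+10\omega\mu(t).$$
For $\omega\le1/20$ this contradicts the choice of $t$.

*Step 2: all but $J$ additions are comparable to the groups already selected.*

A *stay* of $g$ is a maximal time interval during which $g$ is in the model. Its *label* $V$ is the maximum of $v_g$ over the whole stay. By Step 1, $\mu\le8V$ throughout the stay.

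Call the addition of $h$ at step $s\to s+1$ *regular* if $h$ has no jump during the period of absence that ends at time $s$. At most $J$ additions are irregular. We claim that after a regular addition of size $z$, every stay in progress has label at least $\gamma z$.

For the new stay of $h$ this follows from Lemma D.2(a). Consider the stay of another group $g$, with label $V$. Look at the later of two events: the entry of $g$, and the last deletion of $h$ if there is one.

- If it is the entry of $g$, at step $u\to u+1$, then $v_h(u)\le\mu(u)\le v_g(u)/\sqrt\lambda\le V/\sqrt\lambda$.
- If it is the deletion of $h$, at step $u-1\to u$, then $v_h(u)\le v_h(u-1)\le v_g(u-1)\le V$.

Both lines use Lemma D.2(a). In both cases $h$ is absent and $\mu\le8V$ throughout $[u,s]$. Regularity gives $v_h(s)\le(\lambda^{-1/2}+8\eta)V$. Hence $z\le v_h(s)/(1-\epsilon)\le V/\gamma$ by (A.2).

*Step 3: values cannot fall much during stays.*

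Let the $i$-th deletion end a stay with label $V_i$, and let $x_i$ be the last value in that stay. We show that
$$\sum_{i=1}^R\log(V_i/x_i)\le\rho(R+J).\tag{A.4}$$

Consider one such stay, of group $g$, and drop the index $i$. By (A.3) and Step 1, for small $\omega$ the value $v_g$ changes by a factor of at most $e^{\rho/2}$ per step during the stay. For integers $0\le j\le\rho^{-1}\log(V/x)$, let $t_j$ be the last time in the stay with $v_g\ge xe^{j\rho}$. From $t_j$ to the end of the stay, $v_g\le xe^{(j+1/2)\rho}$.

For $j\ge1$, the value therefore falls by at least $xe^{j\rho}(1-e^{-\rho/2})$ over $[t_j,t_{j-1}]$, while $\mu\le8xe^{(j+1/2)\rho}$ there. By (A.2) this interval is a jump. The stay thus contains $\lfloor\rho^{-1}\log(V/x)\rfloor$ non-overlapping jumps. Summing over stays gives (A.4).

*Step 4: deletions force values to fall.*

We maintain a multiset $\mathcal B$ of labels. At an addition, insert the label of the new stay. At the $i$-th deletion, remove a smallest element of $\mathcal B$ and call it $\ell_i$. Then $|\mathcal B|$ is always the model size, and two properties hold.

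1. For every $x$, the number of elements of $\mathcal B$ that are at least $x$ is no smaller than the number of stays in progress with label at least $x$.
2. If the $j$-th stack entry $z$ came from a regular addition, then at least $j$ elements of $\mathcal B$ are at least $\gamma z$, for as long as that entry is on the stack.

To see this, note that removing a smallest element changes the number $N_x$ of elements at least $x$ to $\min\{N_x,|\mathcal B|-1\}$. This preserves both properties. Property 2 holds when the entry is pushed, by Step 2 and Property 1.

The deleted group has the smallest value in the model, so Property 1 gives $\ell_i\ge x_i$. If the deletion pops a regular entry $z$, then Property 2 gives $\ell_i\ge\gamma z>\gamma\sqrt2\,x_i=e^{2\rho}x_i$. At least $R-J$ deletions are of this kind.

At the final time, Property 1 shows that the product of the elements of $\mathcal B$ is at least the product of the labels of the unfinished stays. Every label was inserted once, so $\prod_i\ell_i\le\prod_iV_i$. Together with (A.4),
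$$2\rho(R-J)\le\sum_i\log(\ell_i/x_i)\le\sum_i\log(V_i/x_i)\le\rho(R+J).$$
Thus $R\le3J$, a contradiction. ∎

## B. Proof of Theorem 4.3

Suppose that a model $S\subset\bar G$ satisfies
$$\max_{g\notin\bar G}v_g(S)\le\tfrac13\sqrt\lambda\,\{\tau+\mu(S)\}.\tag{B.1}$$
The right side is less than $\sqrt\lambda\max\{\tau,\mu(S)\}$. So at $S$, the irrelevant groups affect neither the stopping test nor the candidate set. It suffices to verify (B.1) at all models reached before an irrelevant group enters. In each case below, the term $C\sqrt{\log m/n}=C\tau/K$ is handled by taking $K$ large.

(a) We may take $k=\lfloor ck_n\rfloor$. Theorem 4.2 gives $|D|\le Cc^2\sqrt{n/\log n}$. Theorem 4.1 then gives (B.1) for small $c$.

(b) Apply Theorem 4.1 with $D=\emptyset$.

(c) We follow Tropp and Gilbert (2007). Run the same operator with the irrelevant groups removed from the data. This run is independent of the irrelevant blocks, and by Lemma D.3 it has at most $Cn^3$ steps. By (D.1), w.h.p. all its models and all $g\notin\bar G$ satisfy
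$$v_g(S)\le C\sqrt{\log m/n}\,\|r(S)\|\le C\sqrt{\log m/n}\,\{2+2\sqrt k\,\mu(S)\}.$$
This gives (B.1) along the reduced run. By induction the actual run coincides with it.

(d) Let $S\subset\bar G$. Since $A_{\bar G}^TA(\bar w-\hat w(S))=A_{\bar G}^Tr(S)$, (E1) gives
$$\|\bar w-\hat w(S)\|\le2\sqrt{|\bar G\setminus S|}\;\mu(S).\tag{B.2}$$
Also $r(S)=r(\bar G)+A(\bar w-\hat w(S))$. By (E1) and (E3), every $g\notin\bar G$ has $v_g(S)\le C\sqrt{\log m/n}+2\epsilon\sqrt k\,\mu(S)$. Since $\epsilon\sqrt k\le Cc+o(1)$, (B.1) holds for small $c$.

The error bound follows by the counting argument of Zhang (2011) and Qian et al. (2019). At termination $S\subset\bar G$ and $\mu(S)<\tau$. With $M=|\bar G\setminus S|$, (B.2) gives
$$9\tau^2(M-\bar\Delta)\le\|\bar w-\hat w\|^2\le4\tau^2M.$$
Hence $M\le2\bar\Delta$ and $\|\bar w-\hat w\|^2\le8\tau^2\bar\Delta$. ∎

## C. Proof of Theorem 4.4

Write $a_g=A_ge_1$ for the first column of group $g$, and abbreviate $A_{g_0},a_{g_0}$ to $A_0,a_0$. If $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^n$, integrating its density gives
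$$\mathrm E[\zeta\,1\{\zeta\ge x\}]=\kappa(1-x^2)^{(n-1)/2}\quad(0\le x\le1),\qquad\kappa\sim(2\pi n)^{-1/2}.$$

Fix $\sigma\in(0,0.01]$ with $\sqrt\lambda(1+3\sigma)\le1-\sigma$. Put $\eta=\sigma/10$ and $\beta=\tau/(1+\sigma)$. Each signal below contains *weak* groups with $w_g^*=\beta e_1$, and one *anchor* with $w^*_g=(1+2\sigma)\beta e_1$.

We apply Lemma D.1 with $k$ equal to the actual number of relevant groups. Constants in $O(\beta/K)$ do not depend on $K$, so we choose $K$ to make all these errors at most $\eta\beta$. We use two observations.

*Waiting.* Suppose the anchor is outside the model with value within $\eta\beta$ of $(1+2\sigma)\beta$, and all other outside values are below $\tau$. Then IGA does not stop, and every outside group with value at least $(1-\sigma)\beta$ is a candidate.

*Finishing.* Suppose in addition that all selected groups are relevant and have value at least $(1-4\eta)\beta$. Suppose that $v_{g_0}\ge(1-4\eta)\beta$, and that all outside values other than the anchor's are at most $(1+4\eta)\beta$. The operator adds $g_0$ and then the anchor. By Lemma D.2(a,b), these two steps change every value by $o(\beta)$ and have sizes at most $(1+3\sigma)\beta$. They trigger no deletion. IGA then stops with $\|\hat w_{g_0}\|\ge(1-\sigma)\beta\ge0.9\tau$.

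It remains in each case to reach the finishing position.

**Proof of (b) and (c).** Let $N=\lceil1/\kappa\rceil$, and let $P=\{1,\dots,N\}$ index the weak groups.

In case (b), fix $\chi\in(\sqrt2,\lambda^{-1/2})$ and include $N$ further groups $1',\dots,N'$ with coefficient $\chi\beta e_1$. Take $\sigma$ so small that
$$\sqrt\lambda(\chi+\sigma)\le1-\sigma,\qquad\chi-\sigma>\sqrt2(1+\sigma).\tag{C.1}$$
Put $E_i=\{1',\dots,i'\}$ in case (b), and $E_i=\emptyset$ in case (c). The number of relevant groups is $2N+1\le6\sqrt n$ or $N+1\le3\sqrt n$, respectively. In both cases $\epsilon=O(n^{-1/4})$.

Let $\phi_i$ be the unit vector along $\Pi^\perp_{E_{i-1}}a_0$, and put
$$W_t=\{i\le t:\langle\phi_i,a_i\rangle<0\}.$$

*Values along the path.* For $S\subset\bar G$ we have
$$\theta(S)-w^*=(A^TA-I)(w^*_{S^c}-x)+A^T\xi,\qquad x=(A_S^TA_S)^{-1}A_S^T(Aw^*_{S^c}+\xi),$$
with vectors extended by zeros. By (E1) and (E3), $\epsilon\|x\|\le C\epsilon^2\beta\sqrt N+C\epsilon\sqrt{N\log m/n}=O(\beta/K)$. Hence, for every $g$,
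$$\theta_g(S)=w_g^*+A_g^T\sum_{i\notin S,\ i\ne g}A_iw_i^*+O(\beta/K).\tag{C.2}$$

Consider the $O(N)$ deterministic models $E_i$, $E_{i-1}\cup\{i\}$ and $E_i\cup\{i\}$. By (D.1), w.h.p. the middle term of (C.2) is $O(\beta\sqrt{N\log m/n})=o(\beta)$ for all of them and all $g$.

For $S=E_N\cup W_t$, the middle term equals that for $E_N$ minus $\beta A_g^T\sum_{i\in W_t\setminus\{g\}}a_i$. Condition on all blocks outside $P\setminus\{g\}$. The vectors $a_i1\{\langle\phi_i,a_i\rangle<0\}$, $i\in P\setminus\{g\}$, are then independent, with means $-\kappa\phi_i$, and (D.1) applies to them. Moreover $\|\phi_i-a_0\|\le C\epsilon$, and $\|A_g^Ta_0\|\le\epsilon$ for $g\ne g_0$. Since $\kappa N\to1$, w.h.p. for all $g$ and $t\le N$,
$$\theta_g(E_N\cup W_t)=w_g^*+1\{g=g_0\}\,\kappa t\beta e_1+O(\beta/K).\tag{C.3}$$

*The strategy.* In case (b), for $i=1,\dots,N$ the operator starts from $E_{i-1}$, adds $i$, and then adds $i'$. Both are candidates by the first inequality of (C.1).

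The first addition has size at most $(1+\eta)\beta$ and triggers no deletion. The second has size at least $(\chi-\eta)\beta$, so $i$ is deleted, by the second inequality of (C.1). The top of the stack is then the size of the first addition, and the backward loop stops at $E_i$.

Since $i$ has entered, a screen operator now knows the sign of $\langle\phi_i,a_i\rangle$. For $q=1$, adding $i$ changes the target's score by $-\hat w_i\langle\Pi^\perp_{E_{i-1}}a_0,a_i\rangle$ with $\hat w_i>0$, so this one score reveals the sign. In case (c) the data operator knows the signs from the start.

In both cases the operator next adds the members of $W_N$ in increasing order. By (C.3) and the waiting observation, each is a candidate and none triggers a deletion. At $t=N$ the finishing position is reached. ∎

**Proof of (a).** The weak groups form two sets $P$ and $T$, of sizes $\lceil n^{2/3}\rceil$ and $\lceil1.8k_n\rceil$. With the anchor, there are at most $2k_n$ relevant groups. Note that $\|w^*\|=o(1)$ and $\epsilon^2\le Ck_n/n$.

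*Step 1: the strategy.*

For $i\in P$ put $\zeta_i=\langle a_0,a_i\rangle$. Define $\vartheta>0$ by $|P|\kappa(1-\vartheta^2)^{(n-1)/2}=\sqrt2$, so that $\vartheta^2\sim\log n/(3n)$. Let
$$D=\{i\in P:\zeta_i\ge\vartheta\},\qquad u=\sum_{i\in D}a_i.$$
The sum $\sum_{i\in D}\zeta_i$ has mean $\sqrt2$ and variance at most $|P|/n\to0$. So w.h.p.
$$\sum_{i\in D}\zeta_i=\sqrt2+o(1),\qquad1\le|D|\le(1+o(1))\sqrt{6n/\log n},\qquad\|u\|^2\sim|D|.\tag{C.4}$$

For $j\in T$ put $s_j=\operatorname{sign}\langle u,a_j\rangle$. Given $u\neq0$, these are independent fair signs. Let $U_t$ consist of $P$ and the first $t$ members of $T$ with $s_j=1$. W.h.p. this is defined for all $t\le0.8k_n$. Put
$$\pi_t=1-2\kappa t/\|u\|.$$
Since $0.8\sqrt{2/\pi}\,6^{-1/4}>0.4$, (C.4) shows that $\pi_t$ falls below $0.6$ in this range, in steps of size $o(1)$. Let $t_*$ be the first $t$ with $\pi_t\le2^{-1/2}-2\eta$.

The operator first adds the groups of $P$ in a fixed order. This reveals $D$ and all the $s_j$. The operator then adds the groups of $U_{t_*}\setminus P$ in order.

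*Step 2: values in the absence of deletions.*

We show that w.h.p., for all $g$ and $t\le t_*$,
$$\theta_g(U_t)=\begin{cases}\pi_t\beta e_1+O(\beta/K),&g\in D,\\ w_g^*+O(\beta/K),&g\notin D.\end{cases}\tag{C.5}$$

Write $S=U_t$. For $g\notin S$,
$$\theta_g(S)=A_g^T\Pi_S^\perp A_gw_g^*+A_g^Tf,\qquad f=\Pi_S^\perp(b-A_gw_g^*).$$
The first term is $w_g^*+o(\beta)$, and $\|f\|\le3$. Condition on $\xi$, on the other blocks, and on the projection of $A_g$ on the span of $A_P$. This determines $S$ and $f$, and $f$ is orthogonal to that span. The remaining component of each column of $A_g$ is uniform on a sphere. So (D.1) gives $\|A_g^Tf\|=O(\beta/K)$.

For $g\in S$, let $\Phi_g$ be the $g$-th block of $A_S(A_S^TA_S)^{-1}$. Then $\|\Phi_g\|\le2$, $\Phi_g^Tu=1\{g\in D\}e_1$, and
$$\theta_g(S)-w_g^*=\Phi_g^T\Big(\sum_{j\notin S}A_jw_j^*+\xi\Big).$$
Condition on $A_0$, on all the signs, and on $A_S$. The summands are independent. Each $a_j$ with $j\in T\setminus S$ is uniform on a hemisphere, with mean $2\kappa s_ju/\|u\|$. The conditional mean of the display is therefore
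$$1\{g\in D\}\,\frac{2\kappa\beta}{\|u\|}\Big(\sum_{j\in T}s_j-t\Big)e_1.$$
W.h.p. $|\sum_{j\in T}s_j|\le n^{0.4}$, which contributes $o(\beta)$. By (D.1), the deviation from the conditional mean is $O(\beta/K)$. This proves (C.5).

For the deterministic initial segments $S$ of $P$, the same two identities apply without conditioning on signs or projections. They give $\theta_g(S)=w_g^*+O(\beta/K)$ for all $g$.

*Step 3: the effect of deleting any $D'\subset D$.*

Apply Lemma D.2(b) with $x=\hat w_{D'}(U_t)$. By (C.5), $\|x\|\le2\beta\sqrt{|D|}$. Since $\epsilon^2\sqrt{|D|}\le C(\log n)^{-1/2}$,
$$\theta_g(U_t\setminus D')=\theta_g(U_t)+\sum_{i\in D'\setminus\{g\}}A_g^TA_ix_i+o(\beta).\tag{C.6}$$

For $g\ne g_0$, the matrix $A_{D\setminus\{g\}}$ is independent of $A_g$. Lemma D.1(i) and a $1/2$-net of the unit sphere give, w.h.p. for all such $g$,
$$\|A_g^TA_{D\setminus\{g\}}\|\le C\sqrt{(|D|+\log m)/n}.$$
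The sum in (C.6) is thus at most $C\beta\sqrt{|D|(|D|+\log m)/n}=o(\beta)$, uniformly in $D'$.

For $g=g_0$, write $A_0^TA_i=\zeta_ie_1e_1^T+M_i$. The left side is distributed as a corner of a uniform orthogonal matrix. By exchangeability of its other rows and columns, each entry of $M_i$ has second moment at most $1/(n-1)$ given $\zeta_i$. Since $\mathrm E|D|\le\sqrt2/\vartheta$,
$$\mathrm E\sum_{i\in D}\|M_i\|\le q\,\mathrm E|D|/\sqrt{n-1}\to0.$$

Consequently, w.h.p., at every model $U_t\setminus D'$ with $t\le t_*$, the values are within $\eta\beta$ of the following.

| Group | $(P\cup T)\setminus D$ | $D$ | anchor | $g_0$ | all others |
|---|---|---|---|---|---|
| Value | $\beta$ | $\pi_t\beta$ | $(1+2\sigma)\beta$ | $\pi_t\beta\sum_{i\in D'}\zeta_i$ | $0$ |

*Step 4: the run.*

We check by induction that every model is an initial segment of $P$ or has the form $U_t\setminus D'$, and that every planned addition is allowed.

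By Lemma D.2(a), every stack entry lies in $[(1-\eta)\beta,(1+\eta)\beta]$. So only members of $D$ can be deleted, and only when $\pi_t\le2^{-1/2}+2\eta$. Since $\pi_t$ decreases, this inequality holds whenever $D'\ne\emptyset$. By (C.4), at all times
$$v_{g_0}\le(2^{-1/2}+2\eta)(\sqrt2+o(1))\beta+\eta\beta\le(1+4\eta)\beta<\tau.$$
The waiting observation now shows that the next planned addition is allowed.

After the $t_*$-th addition from $T$, every member of $D$ still in the model has value at most $(2^{-1/2}-\eta)\beta<(1-\eta)\beta/\sqrt2$. The backward loop therefore continues until all of $D$ has been deleted. At that point
$$v_{g_0}\ge(2^{-1/2}-2\eta-o(1))(\sqrt2-o(1))\beta-\eta\beta\ge(1-4\eta)\beta.$$
This is the finishing position. ∎

## D. Lemmas and Proofs

Call a random vector $Z\in\mathbb R^n$ *light* if $\mathrm Ee^{\langle Z-\mathrm EZ,f\rangle}\le e^{C\|f\|^2/n}$ for all $f$. For independent light vectors $Z_i$ and fixed $\beta_i$ and $f$, Chernoff's bound gives, with probability at least $1-m^{-10}$,
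$$\Big|\sum_i\beta_i\langle Z_i-\mathrm EZ_i,f\rangle\Big|\le C\|f\|\Big(\sum_i\beta_i^2\Big)^{1/2}\sqrt{\frac{\log m}{n}}.\tag{D.1}$$
Since $k$ is only an upper bound on $|\bar G|$, we may assume that $k\to\infty$.

**Lemma D.1.** *(i) A uniform vector on a centered sphere of radius at most one, in a subspace of dimension at least $n/2$, is light with $C=1$. The noise $\xi$ is light. For a uniform unit vector $a$ and a fixed $\phi\ne0$, both $a1\{\langle a,\phi\rangle<0\}$ and $a$ conditioned on the sign of $\langle a,\phi\rangle$ are light.*

*(ii) Put $\epsilon=C\sqrt{(k+\log m)/n}$. Put $\epsilon_L=C\sqrt{L\log(ek/L)/n}$ for $L\le k$, and $\epsilon_L=\epsilon_k$ for $L>k$. W.h.p. the following hold.*

- *(E1) $\|A_\Gamma^TA_\Gamma-I\|\le\epsilon$ for $\Gamma=\bar G\cup\{g,h\}$ and all $g,h$.*
- *(E2) $\|A_\Gamma^TA_\Gamma-I\|\le\epsilon_L$ for all $L\ge1$ and all $\Gamma\subset\bar G$ with $|\Gamma|\le L$.*
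- *(E3) $1/2\le\|r(\bar G)\|\le\|\xi\|\le2$, and $\|A_g^T\xi\|+\|A_g^Tr(\bar G)\|\le C\sqrt{\log m/n}$ for all $g$.*

*Proof.* A uniform unit vector in dimension $d$ satisfies $\mathrm Ee^{\langle a,f\rangle}\le e^{\|f\|^2/(2d)}$. Multiplying by an indicator, or conditioning on an event of probability $1/2$, at most doubles the tail probabilities of its marginals. Centering preserves sub-Gaussianity up to a constant. This proves (i).

The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35). Represent $A_g$ as $Z_g(Z_g^TZ_g)^{-1/2}$ with $Z$ Gaussian. If the singular values of $Z_\Gamma/\sqrt n$ lie in $[1-t,1+t]$, then so do those of each block. Those of $A_\Gamma$ then lie in $[\frac{1-t}{1+t},\frac{1+t}{1-t}]$.

A union bound over $m^2$ sets gives (E1). A union bound over at most $(ek/L)^L$ sets for each $L$ gives (E2). Finally $r(\bar G)=\Pi_{\bar G}^\perp\xi$, so (E3) follows from Gaussian and chi-square tail bounds given $A$. ∎

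**Lemma D.2.** *Let $S\subset S'\subset\Gamma$, with $\Gamma$ as in (E1). Put $\Lambda=S'\setminus S$ and $x=\hat w_\Lambda(S')$, extended by zeros.*

*(a) Both $\|x\|$ and $z=\|r(S)-r(S')\|$ are at most $\|\theta_\Lambda(S)\|/(1-\epsilon)$. If $\Lambda=\{h\}$, then $v_h(S)\le z\le v_h(S')$.*

*(b) $\theta(S)-\theta(S')=(A^TA-I)x+e$, where $\|e_\Gamma\|\le2\epsilon^2\|x\|$.*

*(c) If $S_1,S_2\subset\bar G$ differ in at most $L$ groups, and $B\subset\bar G$ has $|B|\le L$, then*
$$\|\theta_B(S_1)-\theta_B(S_2)\|\le C(\epsilon_{2L}+\epsilon^2)\sqrt L\,\max\{\mu(S_1),\mu(S_2)\}.$$
*Also $\|r(S_1)\|\le2+2\sqrt k\,\mu(S_1)$.*

*Proof.* We have $r(S)-r(S')=\Pi_S^\perp A_\Lambda x$. With $H=A_\Lambda^T\Pi_S^\perp A_\Lambda$, it follows that $\theta_\Lambda(S)=Hx$ and $z^2=x^THx$. The matrix $H^{-1}$ is a principal block of $(A_{S'}^TA_{S'})^{-1}$, so $H\succeq(1-\epsilon)I$. For a single group, also $H\preceq I$. This proves (a).

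Next, $\hat w(S)-\hat w(S')=x'-x$, where $x'=(A_S^TA_S)^{-1}A_S^TA_\Lambda x$ has norm at most $2\epsilon\|x\|$. Since $\theta=A^Tb-(A^TA-I)\hat w$, (b) holds with $e=-(A^TA-I)x'$.

For (c), compare each of $S_1,S_2$ with $S_1\cup S_2$, and use (a), (b) and (E2). The last claim follows from (a) with $S'=\bar G$, together with (E3). ∎

**Lemma D.3.** *Either algorithm makes at most $4\|b\|^2/(\lambda\tau^2)$ steps, and the model never becomes empty again.*

*Proof.* The step count is the argument of Zhang (2011). An addition of size $z$ lowers $Q$ by $z^2/2$, and $z^2\ge\lambda\tau^2$. The deletion that pops it raises $Q$ by less than $z^2/4$. So there are at most $4Q(0)/(\lambda\tau^2)$ additions, and no more deletions than additions.

If $S=\{g\}$ and $z$ is the only stack entry, the same accounting gives $v_g^2/2=Q(0)-Q(\hat w(S))\ge z^2/2$. So $g$ is not deleted. ∎

**Lemma D.4.** *Fix $\eta>0$ and let $\sqrt n\le k\le n^{3/4}$. Consider any sequence of at most $4k$ single additions and deletions within $\bar G$. Every non-overlapping family of jumps, as defined in the proof of Theorem 4.2, has at most $C\eta^{-2}k^2/n$ members.*

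*Proof.* We use a dyadic decomposition, as in the Rademacher–Menshov inequality. Repeat the last model until the length is a power of two, $N\in[4k,8k)$. Put $\eta_i=\eta2^{-i/8}/30$, so that $2\sum_{i\ge0}\eta_i<\eta$.

Let $I=[s,t]$ be a dyadic interval of length $L=N2^{-i}$. For $g\in\bar G$, mark the pair $(g,I)$ if
$$\|\theta_g(t)-\theta_g(s)\|>\eta_i\max_{u\in I}\mu(u).$$
Every interval splits into dyadic intervals, at most two of each length. So every jump of $g$ contains an interval marked for $g$. Non-overlapping jumps give distinct marked pairs, and it remains to count those.

Fix $I$, and let $B$ be a largest set of at most $L$ groups marked for $I$. We have $\epsilon_{2L}^2\le C(i+1)2^{-i}k/n$ and $\epsilon^2\le Ck/n$. Lemma D.2(c) therefore gives
$$|B|\le C\eta^{-2}L\left\{(i+1)2^{-3i/4}\frac kn+2^{i/4}\frac{k^2}{n^2}\right\}.$$
Since $2^i<8k$ and $k\le n^{3/4}$, the right side is $o(L)$. So $B$ contains every group marked for $I$.

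Summing over the $N/L$ intervals of length $L$, and then over $i$, bounds the number of marked pairs by
$$C\eta^{-2}k\left(\frac kn+\frac{k^{9/4}}{n^2}\right)\le C\eta^{-2}\frac{k^2}{n},$$
because $k^{5/4}\le n$. ∎
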